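\documentclass[a4paper]{amsart}
\usepackage{enumerate, mathtools, amssymb, bm, dsfont}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\E}{\mathds E}

\title[Optimal Approximation in Domain Adaptation]{Optimal Noise Terms and Entropy Thresholds\\ for Approximation in Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Given $n$ noisy values of a function at points drawn from a source measure $\varrho_S$, we look for an approximation whose $L_2(\varrho_T)$-error is bounded by a multiple of the best approximation error in a space $V_m$ plus a noise term.
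We determine the smallest noise term that any algorithm can achieve, for every $V_m$ and every pair of equivalent measures, up to constant factors and an arbitrarily small change of the multiple.
It is an explicit integral of eigenvalue counts over the levels of the density $\mathrm d\varrho_T/\mathrm d\varrho_S$.

We evaluate this formula for total degree spaces and hyperbolic crosses as the dimension $d$ tends to infinity.
The required number of samples and the optimal noise term have exact exponential rates, given by two one-dimensional variational problems for the von Neumann entropy.
For instance, polynomials of total degree $d$ in $d$ Gaussian variables form a space of dimension about $4^d$, and about $9.7^d$ Gaussian samples are necessary and sufficient.
\end{abstract}

\maketitle

\section{Introduction}

We want to approximate a function $f\colon D\to\mathds C$ from the data
\begin{align*}
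    \bm y = (f(\bm x^1)+\varepsilon_1,\dots,f(\bm x^n)+\varepsilon_n)^{\mathsf T}\,.
\end{align*}
The points are drawn independently from a probability measure $\varrho_S$.
The error is measured in the norm $\|\cdot\|$ of $L_2=L_2(D,\varrho_T)$, where $\mathrm d\varrho_T=\beta\dd\varrho_S$ with a known density $0<\beta<\infty$.
The $\varepsilon_i$ are independent of each other and of the points, with mean zero and $\E|\varepsilon_i|^2\le\sigma^2$.
Our benchmark is $e(f)=\min_{v\in V_m}\|f-v\|$ for a space $V_m$ with orthonormal basis $\eta_0,\dots,\eta_{m-1}$ and Christoffel function $N=\sum_k|\eta_k|^2$.

Weighted least squares reaches this benchmark up to a constant once $n\gtrsim\|\beta N\|_\infty\log m$, cf.\ \cite{CDL13,CM17} and the surveys \cite{Adcock24,KU26}.
Bartel \cite{Bartel22} treats noisy samples in domain adaptation and obtains a noise term proportional to $\|\beta\|_\infty m/n$.
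Both suprema are infinite in his example of uniform samples and the Chebyshev error measure.
In high dimension they are typically much larger than $m$ and $1$.
For Legendre polynomials on lower sets one has $\|N\|_\infty\le m^2$, cf.\ \cite{CCMNT15}, and for Hermite polynomials the domain has to be truncated, cf.\ \cite{HD15}.
Such bounds leave open whether the analysis, the method, or the problem itself is at fault.

Minimax results for well-specified models are found in \cite{Mourtada22,MPW23,PWX24}.
For functions outside the model, importance weighting is analyzed for $n\to\infty$ in \cite{Shimodaira00} and \cite[Sec.~4]{LHL21}, and optimal approximation factors for projected fixed-point equations are given in \cite{MoPW20}.
We make two contributions:
\begin{itemize}
\item
    We determine the optimal noise term for each individual triple $(V_m,\varrho_S,\varrho_T)$ and finite $n$, among all algorithms.
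    No bound on $\beta$ or $N$ is assumed.
\item
    For the usual high-dimensional approximation spaces we find the exact exponential rates of the sample size and of the noise term.
    For the constant functions, the first rate is the Kullback-Leibler divergence that governs importance sampling, cf.\ \cite{CD18}.
    Exponents for low-degree polynomials on the Boolean cube appear in \cite{PS19} and are linked to sampling thresholds in \cite{Weinberger26}.
    To our knowledge, no matching rates were known for Legendre or Hermite spaces of total degree proportional to $d$, even for $\varrho_S=\varrho_T$.
\end{itemize}

An \emph{algorithm} $A$ is any measurable map, possibly nonlinear and randomized, from the points and the data to $L_2$.
We study guarantees of the form
\begin{align}\label{eq:guarantee}
    \E\|f-A\bm y\|^2 \le C\,e(f)^2+\delta\|f\|^2+\nu
    \quad\text{for all } f\in L_2\,.
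\end{align}
The term with $\delta$ accounts for unlucky draws of the points, cf.\ Remark~\ref{rem:exact}, and $\nu<\infty$ is the noise term.

Let $J\bm c=\sum_k c_k\eta_k$.
For a real function $a$ we define the Hermitian matrix $\bm T_a$ by $\bm c^*\bm T_a\bm c=\int a|J\bm c|^2\dd\varrho_T$, and we write $\bm T_E$ if $a=\mathds 1_E$.
The eigenvalues of $\bm T_E$ lie in $[0,1]$ and measure how well functions in $V_m$ can concentrate on $E$, as in Landau's work on sampling densities \cite{Landau67}.
For $0\le\theta<1$ and $K>0$ we set
\begin{align*}
    \dim_\theta(E) &= \sum_j(\lambda_j(\bm T_E)-\theta)_+\,, &
    \Lambda_\theta &= \sup_{\varrho_S(E)>0}\frac{\dim_\theta(E)}{\varrho_S(E)}\,,\\
    \Delta_\theta(K,s) &= \sup_E\Big[\dim_\theta(E)-K\varrho_S(E\cap\{\beta\le s\})\Big]\,, &
    M_\theta(K) &= \int_0^\infty\Delta_\theta(K,s)\dd s\,.
\end{align*}
Thus $\Delta_\theta(K,s)$ counts the degrees of freedom that remain undetermined if we draw $K$ points and use only those of weight at most $s$.
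Our first theorem identifies $\sigma^2M_\theta(n)/n$ as the optimal noise term for the factor $C=1/(1-\theta)$.

\begin{theorem}\label{thm:main}
    Let $V_m$, $\varrho_S$, $\varrho_T$ be as above and $0\le\theta<1$.
    \begin{enumerate}[(i)]
    \item
        Let $\theta<\vartheta<1$, $\gamma=4/(1-\vartheta)^2$, $M_\theta(K)<\infty$, and $n\ge8\gamma K$.
        There is a linear algorithm with values in $V_m$, independent of $\sigma$, which satisfies \eqref{eq:guarantee} with
        \begin{align*}
            C=\frac{1+3\gamma K/n}{1-\vartheta}\,,\qquad
            \delta=\exp\Big(-\frac{n}{8\gamma K}\Big)\,,\qquad
            \nu=\frac{3\gamma}{\vartheta-\theta}\,\frac{\sigma^2M_\theta(K)}{n}\,.
        \end{align*}
    \item
        Let any algorithm satisfy \eqref{eq:guarantee} with $C,\delta\ge0$ for complex Gaussian noise of variance $\sigma^2\ge0$.
        If $\kappa=(1-C(1-\theta)-\delta)/2$ is positive, then $n\ge2\kappa\Lambda_\theta$ and, for $\sigma>0$,
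        \begin{align*}
            \nu\ge\kappa^2\,\frac{\sigma^2M_\theta(n/\kappa)}{n}\,.
        \end{align*}
    \end{enumerate}
\end{theorem}

With $K$ a small multiple of $n$, part (i) covers every $C>1/(1-\theta)$.
For small $\delta$, part (ii) covers every $C<1/(1-\theta)$.
None of the constants depend on the space or the measures.

The classical quantities belong to $\theta=0$.
We have $\Lambda_0=\|\beta N\|_\infty$, and $M_0(K)=\int\beta N\dd\varrho_T\le\|\beta\|_\infty m$ for $K\ge\Lambda_0$.
So they are the price of the factor $C=1$, and any larger factor may be much cheaper.
In the Chebyshev example both are infinite, whereas for $C>1$ the sample size is of order $m^2$ and the noise term of order $\sigma^2m\log(m)/n$, cf.\ Section~\ref{sec:chebyshev}.

We turn to high dimensions.
Let $(\eta_k)_{k\in I}$ be orthonormal in $L_2(D,\varrho_T)$ with $\eta_0\equiv1$, where $I$ is $\mathds N_0$ or an initial segment of it.
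Let $0=w_0\le w_1\le\dots$ be weights, tending to infinity if $I$ is infinite, and $\bm W=\diag(w_k)$.
On $D^d$ we use the product measures and, for $\alpha>0$, the space
\begin{align}\label{eq:Vd}
    V^{(d)}=\spn\{\eta_{k_1}\otimes\dots\otimes\eta_{k_d} : w_{k_1}+\dots+w_{k_d}\le\alpha d\}\,.
\end{align}
A \emph{state} is a positive operator $\bm R$ on $\ell_2(I)$ of trace one.
It has the entropy $S(\bm R)=-\tr\bm R\log\bm R$ and induces the probability measure $\mu_{\bm R}(E)=\tr\bm R\bm T_E$ on $D$.
With the Kullback-Leibler divergence $\KL$ we define
\begin{align*}
    F_h(\bm R)&=S(\bm R)+\KL(\mu_{\bm R}\|\varrho_S)\,, &
    h(\alpha)&=\sup\{F_h(\bm R):\tr\bm R\bm W\le\alpha\}\,,\\
    F_g(\bm R)&=S(\bm R)+\int\log\beta\dd\mu_{\bm R}\,, &
    g(\alpha)&=\sup\{F_g(\bm R):\tr\bm R\bm W\le\alpha\}\,,
\end{align*}
where $F_g(\bm R)=-\infty$ if $\log\beta$ is not $\mu_{\bm R}$-integrable.
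Similar functionals occur in entropic uncertainty relations, cf.\ \cite{FL12}.
We need an integrability condition, called \emph{regularity} and stated in Section~\ref{sec:highdim}.
It holds in the following cases:
\begin{enumerate}[(a)]
\item total degree spaces ($\eta_k$ the orthonormal polynomials, $w_k=k$), where $\varrho_S$ and $\varrho_T$ are any two Jacobi probability measures on $(0,1)$;
\item total degree spaces, where $\varrho_S$ and $\varrho_T$ are any two Gaussian measures on $\mathds R$;
\item bounded orthonormal systems with bounded $\log\beta$ and $\sum_k\mathrm e^{-\tau w_k}<\infty$ for some $\tau$, which includes the hyperbolic crosses for $H^1_{\mathrm{mix}}$ and $H^2_{\mathrm{mix}}$ from \cite{Bartel22};
\item Legendre hyperbolic crosses ($w_k=\log(1+k)$) with uniform samples.
\end{enumerate}

\begin{theorem}\label{thm:highdim}
    Assume regularity and fix $\alpha>0$, $C>1$, $0<\delta<1$, and $r>0$.
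    Then $0\le g(\alpha)\le h(\alpha)<\infty$.
    For the space $V^{(d)}$ and $n=\lceil\mathrm e^{rd}\rceil$ samples with complex Gaussian noise the following holds as $d\to\infty$.
    \begin{enumerate}[(i)]
    \item If $r<h(\alpha)$, then for large $d$ no algorithm satisfies \eqref{eq:guarantee}, whatever $\nu$ and $\sigma\ge0$ are.
    \item If $r>h(\alpha)$, then the infimum of all $\nu$ for which some algorithm satisfies \eqref{eq:guarantee} is
    \begin{align*}
        \frac{\sigma^2}{n}\exp\big(g(\alpha)d+o(d)\big)\,.
    \end{align*}
    \end{enumerate}
\end{theorem}

Neither rate depends on $C$.
At the threshold $h(\alpha)$, the best approximation factor drops from unbounded to $1+o(1)$.

Section~\ref{sec:tools} collects tools, and Section~\ref{sec:bounds} proves Theorem~\ref{thm:main}.
Section~\ref{sec:application} contains the Chebyshev example, the proof of Theorem~\ref{thm:highdim}, and explicit rates.
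One limit is computed in Appendix~\ref{app:limit}.

\section{Tools from matrix analysis}\label{sec:tools}

We write $k_\theta(E)$ for the number of eigenvalues of $\bm T_E$ above $\theta$, so that $\dim_\theta(E)\le k_\theta(E)$.
The spectral theorem gives
\begin{align}\label{eq:variational}
    \dim_\theta(E)=\max_{0\preceq\bm Q\preceq\Id}\tr\bm Q(\bm T_E-\theta\,\Id)\,.
\end{align}
For large $K$, we may replace $M_\theta(K)$ by the simpler quantity
\begin{align*}
    M_\theta=\int_0^\infty\dim_\theta(\{\beta>s\})\dd s\,.
\end{align*}

\begin{lemma}\label{lem:basic}
    We have $M_\theta(K)\ge M_\theta$ for all $K$, and $M_\theta(K)=\infty$ for $K<\Lambda_\theta$.
    If $K\ge\Lambda_{\theta'}$ and $\theta+\theta'<1$, then $M_{\theta+\theta'}(K)\le M_\theta$.
\end{lemma}

\begin{proof}
    For the first claim take $E=\{\beta>s\}$.
    For $K<\Lambda_\theta$, a single set $E$ bounds $\Delta_\theta(K,s)$ away from zero for all $s$.
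    The last claim follows from
    \begin{align}\label{eq:subadditive}
        \dim_{\theta+\theta'}(E)\le\dim_{\theta'}(E\cap\{\beta\le s\})+\dim_\theta(\{\beta>s\})\,,
    \end{align}
    which is a consequence of \eqref{eq:variational}.
\end{proof}

We use the following form of the minimax theorem from \cite{Sion58}.

\begin{theorem}[Sion]\label{thm:sion}
    Let $X,Y$ be compact convex subsets of topological vector spaces.
    Let $F\colon X\times Y\to\mathds R$ be convex and lower semicontinuous in the first variable, and concave and upper semicontinuous in the second.
    Then $\min_X\max_YF=\max_Y\min_XF$.
\end{theorem}

The next three inequalities are needed only in high dimensions.
They are found in \cite{Araki90}, \cite[Sec.~2.7]{Bhatia07}, and \cite{Lindblad75}, respectively.
The versions of (ii) and (iii) given here follow by approximation with simple functions and finite partitions.

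\begin{theorem}\label{thm:trace}
    Let $0<r\le1$ and $p>0$.
    \begin{enumerate}[(i)]
    \item \textup{(Araki-Lieb-Thirring)} For bounded positive operators $G,H$ with $H$ of finite rank,
    $\tr(H^{r/2}G^rH^{r/2})^{p/r}\le\tr(H^{1/2}GH^{1/2})^p$.
    \item \textup{(Jensen)} For a finite orthonormal system and $a\ge0$ with $\bm T_a$ finite, $\bm T_{a^r}\preceq(\bm T_a)^r$.
    \item \textup{(Data processing)} For states $\bm R,\bm G$ we have $\KL(\mu_{\bm R}\|\mu_{\bm G})\le\tr\bm R(\log\bm R-\log\bm G)$.
    \end{enumerate}
\end{theorem}

\section{Optimal error bounds}\label{sec:bounds}

Least squares tests the residual against $V_m$ itself.
We test it against nearby functions, which have a bounded Christoffel function and avoid the region where $\beta$ is large.
Their existence is the main step towards the upper bound.
For $\bm\psi=(\psi_0,\dots,\psi_{m-1})^{\mathsf T}\in L_2^m$ we write $\Psi\bm c=\sum_kc_k\psi_k$ and $|\bm\psi|^2=\sum_k|\psi_k|^2$.

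\begin{lemma}\label{lem:test}
    Let $\theta<\vartheta<1$ and $M=M_\theta(K)/(\vartheta-\theta)<\infty$.
    There is $\bm\psi\in L_2^m$ with $\|J-\Psi\|_{2\to2}^2\le\vartheta$ and
    \begin{align}\label{eq:admissible}
        \beta|\bm\psi|^2\le K\quad\text{a.e.},\qquad\int\beta|\bm\psi|^2\dd\varrho_T\le M\,.
    \end{align}
\end{lemma}

\begin{proof}
    \textbf{Step 1.}
    The set of $\bm\psi$ with \eqref{eq:admissible} is convex and closed.
    It is bounded, since $\int|\bm\psi|^2\dd\varrho_T\le K$, and hence weakly compact.
    Further, $\|J-\Psi\|_{2\to2}^2$ is the maximum of $\tr(J-\Psi)\bm R(J-\Psi)^*$ over all positive semi-definite $\bm R$ of trace one.
    By Theorem~\ref{thm:sion}, we may choose $\bm\psi$ depending on $\bm R$.

    Let $\bm z_1,\dots,\bm z_m$ be orthonormal eigenvectors of $\bm R$ with eigenvalues $r_1\ge\dots\ge r_m$, and let $\varphi_j=J\bm z_j$.
    The functions $a_j=\Psi\bm z_j$ can be prescribed freely and satisfy $\sum_j|a_j|^2=|\bm\psi|^2$.
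    The above trace equals $\sum_jr_j\|\varphi_j-a_j\|^2$.
    By summation by parts, it is enough to achieve \eqref{eq:admissible} and
    \begin{align}\label{eq:partial}
        \sum_{j\le k}\|\varphi_j-a_j\|^2\le\vartheta k\quad\text{for } k=1,\dots,m\,.
    \end{align}

    \textbf{Step 2.}
    The function $\Delta(s)=\Delta_\theta(K,s)$ is non-negative and integrable.
    It is non-increasing and right-continuous, since $0\le\Delta(s)-\Delta(s')\le K\varrho_S(s<\beta\le s')$ for $s<s'$.
    So we may define $s_j=\min\{s\ge0:\Delta(s)\le(\vartheta-\theta)j\}$.
    These numbers are non-increasing, and
    \begin{align*}
        \sum_js_j=\int_0^\infty\#\{j:(\vartheta-\theta)j<\Delta(s)\}\dd s\le M\,.
    \end{align*}
    Let $S_k=\sum_{j\le k}|\varphi_j|^2$.
    We choose $t_j\colon D\to[0,1]$ with
    \begin{align*}
        t_j^2|\varphi_j|^2=\min\{S_j,K/\beta\}-\min\{S_{j-1},K/\beta\}
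        \quad\text{and set}\quad
        a_j=t_j\varphi_j\mathds 1_{\{\beta\le s_j\}}\,.
    \end{align*}
    Then $\sum_j|a_j|^2\le K/\beta$ and $\int\beta|a_j|^2\dd\varrho_T\le s_j$, which gives \eqref{eq:admissible}.

    \textbf{Step 3.}
    We have $\sum_{j\le k}|\varphi_j-a_j|^2\le S_k$ everywhere.
    On $\{\beta\le s_k\}$ the first $k$ indicators equal one, and $(1-t_j)^2\le1-t_j^2$ improves this bound to $(S_k-K/\beta)_+$.
    With $E=\{\beta>s_k\}\cup\{\beta S_k>K\}$ and \eqref{eq:variational} we obtain
    \begin{align*}
        \sum_{j\le k}\|\varphi_j-a_j\|^2
        \le\int_ES_k\dd\varrho_T-K\varrho_S(E\cap\{\beta\le s_k\})
        \le\theta k+\Delta(s_k)\,.
    \end{align*}
    This proves \eqref{eq:partial}.
\end{proof}

Since $\beta N$ may be unbounded, we cannot rely on matrix concentration.
We apply Monte Carlo integration repeatedly to the residual instead, an idea from \cite{WW07,Krieg19}.

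\begin{proof}[Proof of Theorem~\ref{thm:main}\,(i)]
    Let $\bm\psi$ and $M$ be as in Lemma~\ref{lem:test}.
    The matrix $\Psi^*J=\Id-(J-\Psi)^*J$ has an inverse of norm at most $(1-\sqrt\vartheta)^{-1}\le\sqrt\gamma$.
    Thus $Q=J(\Psi^*J)^{-1}\Psi^*$ is a projection onto $V_m$.
    The residual $r=f-Qf$ satisfies $\Psi^*r=0$, so
    \begin{align*}
        \|r\|^2=e(f)^2+\|(J-\Psi)^*r\|_2^2\le e(f)^2+\vartheta\|r\|^2\,,
        \quad\text{i.e.,}\quad
        \|r\|^2\le\frac{e(f)^2}{1-\vartheta}\,.
    \end{align*}
    Given $v\in V_m$ and a batch of $b$ unused samples, we update
    \begin{align*}
        v^+=v+J(\Psi^*J)^{-1}\,\frac1b\sum_i\beta(\bm x^i)\overline{\bm\psi(\bm x^i)}\,\big(y_i-v(\bm x^i)\big)\,.
    \end{align*}
    The mean of $v^+$ is $v+Q(f-v)=Qf$.
    Each summand has second moment at most $\int\beta|\bm\psi|^2(|f-v|^2+\sigma^2)\dd\varrho_T$.
    Hence, conditionally on $v$,
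    \begin{align}\label{eq:recursion}
        \E\|f-v^+\|^2\le\|r\|^2+\frac\gamma b\big(K\|f-v\|^2+\sigma^2M\big)\,.
    \end{align}

    Lemma~\ref{lem:basic} gives $K\ge\Lambda_\theta\ge(1-\theta)m$, and therefore $b=\lceil4\gamma K\rceil\le5\gamma K$.
    Starting from zero, we use $L=\lfloor n/(2b)\rfloor$ batches of this size.
    By \eqref{eq:recursion}, the result $v$ satisfies
    \begin{align*}
        \E\|f-v\|^2\le\frac43\|r\|^2+\frac{\sigma^2M}{3K}+4^{-L}\|f\|^2\,.
    \end{align*}
    At least $n/2$ samples remain, and one more update with all of them defines $A\bm y$.
    Using \eqref{eq:recursion} and $2\gamma K/n\le1/4$, we get
    \begin{align*}
        \E\|f-A\bm y\|^2\le\Big(1+\frac{3\gamma K}n\Big)\|r\|^2+\frac{3\gamma\sigma^2M}n+4^{-L-1}\|f\|^2\,.
    \end{align*}
    Finally, $4^{-L-1}\le4^{-n/(10\gamma K)}\le\exp(-n/(8\gamma K))$.
\end{proof}

\begin{remark}\label{rem:exact}
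    The term $\delta\|f\|^2$ can be traded for an exceptional event.
    Let $A_0\colon V_m\to V_m$ be the action of $A$ on exact samples.
    Applying (i) with $\sigma=0$ to each $\eta_k$ gives $\E\|\Id-A_0\|_F^2\le m\delta$.
    For $0<\epsilon<1$, the event $\Omega=\{\|\Id-A_0\|_F\le\epsilon\}$ depends only on the points and has probability at least $1-m\delta/\epsilon^2$.
    On $\Omega$ the method $A_0^{-1}A$ reproduces $V_m$.
    So we may assume $f\perp V_m$, and Pythagoras' theorem yields
    \begin{align*}
        \E\big(\mathds 1_\Omega\|f-A_0^{-1}A\bm y\|^2\big)\le(1-\epsilon)^{-2}\big((C+\delta)e(f)^2+\nu\big)\,.
    \end{align*}
    The test functions solve a convex problem which does not involve the data.
    We make no claim about the cost of computing them.
\end{remark}

Lower bounds by eigenvalue counting and Gaussian priors are known, cf.\ \cite{Landau67,AKMMVZ19}.
To obtain the whole integral $M_\theta$, we hide one random function at each level of $\beta$ and divide the noise between the levels.

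\begin{proof}[Proof of Theorem~\ref{thm:main}\,(ii)]
    \textbf{Step 1.}
    For a set $E$, let $\bm z_1,\dots,\bm z_k$ with $k=k_\theta(E)$ be orthonormal eigenvectors of $\bm T_E$ with eigenvalues $\lambda_j>\theta$.
    The functions $u_j=\lambda_j^{-1/2}\mathds 1_EJ\bm z_j$ are orthonormal and vanish outside $E$.
    Since $J^*u_j=\lambda_j^{1/2}\bm z_j$, we have $e(u_j)^2\le1-\theta$.
    Let $f_E=\sum_j\xi_ju_j$ with independent centered complex Gaussians $\xi_j$ of variance $a$.
    Then
    \begin{align}\label{eq:budget}
        \E\big(Ce(f_E)^2+\delta\|f_E\|^2\big)\le(1-2\kappa)ak\,.
    \end{align}
    Even exact samples determine at most as many linear functionals of $\bm\xi$ as there are points in $E$.
    So every algorithm has mean squared error at least $a(k-n\varrho_S(E))$ on $f_E$.
    Averaging \eqref{eq:guarantee} gives $\nu\ge a(2\kappa k-n\varrho_S(E))$.
    Letting $a\to\infty$, we obtain $n\ge2\kappa\Lambda_\theta$.

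    \textbf{Step 2.}
    Let $\sigma>0$, $t>0$, and let $E_1,\dots,E_L$ be arbitrary sets.
    We use $f=\sum_lf_{E_l}$ with independent summands and $a=\kappa\sigma^2t/n$.
    Given the points, we write $\varepsilon_i=\sum_{l=0}^L\varepsilon_{i,l}$ with independent Gaussians, where
    \begin{align*}
        \E|\varepsilon_{i,l}|^2=\frac{\sigma^2t}{\beta(\bm x^i)}\mathds 1_{\{\beta(\bm x^i)>lt\}}
        \quad\text{for } l\ge1\,.
    \end{align*}
    These variances sum to at most $\sigma^2$, and $\varepsilon_{i,0}$ carries the rest.
    We reveal all $\varepsilon_{i,0}$ and all $f_{E_l}(\bm x^i)+\varepsilon_{i,l}$ to the algorithm.
    This can only decrease the optimal mean squared error.
    The $f_{E_l}$ stay independent under this conditioning.
    So the error is at least the sum of the expected traces of their conditional covariances.

    \textbf{Step 3.}
    Fix $l$, and put $k_l=k_\theta(E_l)$ and $p_l=\varrho_S(E_l\cap\{\beta\le lt\})$.
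    Let $\bm u$ be the vector of the functions $u_j$ for $E_l$.
    The observations at points with $\beta\le lt$ are exact.
    Their common kernel $Y\subset\mathds C^{k_l}$ satisfies $\E\dim Y\ge k_l-np_l$.
    The other observations have the information matrix
    \begin{align*}
        \bm F=\sum_{i:\,\beta(\bm x^i)>lt}\frac{\beta(\bm x^i)}{\sigma^2t}\,\overline{\bm u(\bm x^i)}\bm u(\bm x^i)^{\mathsf T}
        \quad\text{with}\quad
        \E\tr\bm F\le\frac{nk_l}{\sigma^2t}=\frac{\kappa k_l}a\,.
    \end{align*}
    The conditional covariance of the coefficients is $(a^{-1}\Id+\bm F_Y)^{-1}$ on $Y$, where $\bm F_Y$ is the compression of $\bm F$ to $Y$.
    Its trace is at least $a\dim Y-a^2\tr\bm F$, whose mean is at least $a((1-\kappa)k_l-np_l)$.

    We sum over $l$ and subtract the terms \eqref{eq:budget}, which add up by independence.
    This gives
    \begin{align*}
        \nu\ge a\sum_{l=1}^L(\kappa k_l-np_l)
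        \ge\frac{\kappa^2\sigma^2}n\;t\sum_{l=1}^L\Big(\dim_\theta(E_l)-\frac n\kappa p_l\Big)\,.
    \end{align*}
    Taking the supremum over each $E_l$ turns the $l$-th summand into $\Delta_\theta(n/\kappa,lt)$.
    As $\Delta_\theta$ is non-increasing in $s$, letting $L\to\infty$ and then $t\to0$ finishes the proof.
\end{proof}

\section{Application on the interval and in high dimensions}\label{sec:application}

\subsection{Chebyshev polynomials with uniform samples}\label{sec:chebyshev}

Let $D=(0,1)$, $\mathrm d\varrho_S=\mathrm dx$, and $\beta(x)=1/(\pi\sqrt{x(1-x)})$.
Let $V_m$ consist of the polynomials of degree less than $m$.
This is the example of \cite[Sec.~4.2]{Bartel22}.

\begin{theorem}
    For fixed $0<\theta<1$ and large $m$ we have $\Lambda_\theta\asymp m^2$, and $M_\theta(K)\asymp m\log m$ for all $K\ge8m^2/\theta$.
\end{theorem}

\begin{proof}
    With $x=(1+\cos\phi)/2$ we have $\mathrm d\varrho_T=\mathrm d\phi/\pi$, $\beta=2/(\pi\sin\phi)$, and $V_m=\spn\{\cos k\phi\}_{k<m}$.
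    In particular, $N\le2m$ and $\tr\bm T_{\{\beta>s\}}\le\min\{m,2m/s\}$.
    Thus $\dim_\theta(\{\beta>s\})$ vanishes for $s\ge2m/\theta$, and $M_\theta\lesssim m\log m$.
    Inequality \eqref{eq:subadditive} with $\theta'=0$ and $s=2m/\theta$ gives $\Lambda_\theta\le4m^2/\theta$.

    For the lower bounds let $E=\{\phi<a\}$ and $f\in\spn\{\mathds 1_E\sin(j\pi\phi/a)\}_{j=1}^k$.
    The cosine expansion gives $e(f)\le\|\partial_\phi f\|/m\le k\pi\|f\|/(am)$.
    The operator $\mathds 1_EJJ^*\mathds 1_E$ has the same nonzero eigenvalues as $\bm T_E$.
    Hence at least $\lfloor cam\rfloor$ of them are at least $(1+\theta)/2$, where $c=\sqrt{(1-\theta)/2}/\pi$.
    Since $\varrho_S(E)\le a^2/4$, the choice $a=1/(cm)$ yields $\Lambda_\theta\gtrsim m^2$.
    Since $E\subset\{\beta>s\}$ for $a=2/(\pi s)$, integration over $s\ge1$ yields $M_\theta\gtrsim m\log m$.
    Finally, Lemma~\ref{lem:basic} gives $M_\theta\le M_\theta(K)\le M_{\theta/2}$.
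\end{proof}

\subsection{Total degree spaces and hyperbolic crosses}\label{sec:highdim}

We return to the setting of \eqref{eq:Vd} and put $N_\tau=\sum_k\mathrm e^{-\tau w_k}|\eta_k|^2$.
Let $\mathcal Q_h$ be the set of all probability densities with respect to $\varrho_S$, and let $\mathcal Q_g=\{\beta\}$.
The symbol $\chi$ stands for either $h$ or $g$.
We call the setting \emph{regular} if, for both choices of $\chi$, there is a finite $\tau_\chi$ with $0\le\tau_\chi\le\limsup_{\alpha\to\infty}\chi(\alpha)/\alpha$ such that every $\tau>\tau_\chi$ admits a $u\in(0,1]$ with
\begin{align}\label{eq:regular}
    \sup_{q\in\mathcal Q_\chi}\int(1+q)^uN_{u\tau}\dd\varrho_T<\infty\,.
\end{align}
By H\"older's inequality, \eqref{eq:regular} holds if $\beta N_{u\tau}\in L_{1/(1-u)}(\varrho_S)$.

\begin{lemma}
    The cases (a)--(d) from the introduction are regular.
\end{lemma}

\begin{proof}
    (a) The supremum norms of orthonormal Jacobi polynomials grow polynomially, so $N_\tau$ is bounded for every $\tau>0$.
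    Also $\beta\in L_p(\varrho_S)$ for some $p>1$.
    We take $\tau_h=\tau_g=0$ and $u$ small.

    (b) We may assume that $\varrho_T$ is standard and $\varrho_S$ has variance $s^2$.
    Mehler's formula gives $N_\tau(x)=(1-\mathrm e^{-2\tau})^{-1/2}\exp(x^2/(1+\mathrm e^\tau))$, and $1/(1+\mathrm e^{u\tau})=1/2-u\tau/4+O(u^2)$.
    Comparing the coefficients of $x^2$ for small $u$ shows \eqref{eq:regular} with $\tau_h=2s^{-2}$ and $\tau_g=2(s^{-2}-1)_+$.
    The rank-one state given by the function $\exp(ax/2-a^2/4)$ has $\tr\bm R\bm W=a^2/4$, and $\mu_{\bm R}$ is normal with mean $a$ and variance one.
    Letting $a\to\infty$ gives the required growth of $h$ and $g$.

    (c) We take $u=1$ and $\tau_h=\tau_g=\limsup_k\log(k)/w_k$, the abscissa of convergence of $\sum_k\mathrm e^{-\tau w_k}$.
    For finite $I$ we take zero.
    The normalized projection onto the first $k$ coordinates shows $h(w_k)\ge g(w_k)\ge\log k-\|\log\beta\|_\infty$.

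    (d) We take $u=1$, $\tau_g=1$, and $\tau_h=2$, using $|\eta_k|^2\le2k+1$.
    The growth of $g$ follows as in (c).
    With $x=(1+\cos\phi)/2$, the polynomial $(\sin j\phi/\sin\phi)^2$ has degree $2j-2$ and squared norm of order $j^2$.
    All but a fraction $O(\log^{-2}j)$ of this mass lies in $\{\sin\phi\le\log(j)/j\}$, a set of measure $O(\log^2(j)/j^2)$.
    Hence $h(\log 2j)\ge(2-o(1))\log j$.
\end{proof}

Our upper bounds go through a Schatten norm which tensorizes.
For $q\ge0$ and a finite initial section of the system $(\eta_k)$ we define
\begin{align*}
    \bm A_{u,\tau}(q)=\mathrm e^{-u\tau\bm W/2}\,\bm T_{q^u}\,\mathrm e^{-u\tau\bm W/2}
    \quad\text{and}\quad
    Z_\chi(u,\tau)=\sup\tr\bm A_{u,\tau}(q)^{1/u}\,.
\end{align*}
The supremum runs over all finite sections and all $q\in\mathcal Q_\chi$.
For $q$ on $D^d$ we define $\bm A^{(d)}_{u,\tau}(q)$ in the same way, using the tensor power of a section and $\bm W_d=\diag(w_{k_1}+\dots+w_{k_d})$.
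The next proof adapts King's argument for entanglement breaking channels \cite{King03}.

\begin{lemma}\label{lem:tensor}
    If $Z=Z_h(u,\tau)<\infty$, then $\tr\bm A^{(d)}_{u,\tau}(q)^{1/u}\le Z^d\int q\dd\varrho_S^{\otimes d}$ for all integrable $q\ge0$.
\end{lemma}

\begin{proof}
    For $d=1$ this holds by homogeneity.
    For the induction step we write $\bm A^{(d-1)}_{u,\tau}(q(x,\cdot))=b(x)^u\bm G(x)$ with $\bm G(x)\succeq0$ and $\tr\bm G(x)^{1/u}=1$.
    By induction, $\int b\dd\varrho_S\le Z^{d-1}\int q\dd\varrho_S^{\otimes d}$.

    Let $B\bm c=b^{u/2}J\mathrm e^{-u\tau\bm W/2}\bm c\in L_2$, so that $B^*B=\bm A_{u,\tau}(b)$.
    Let $G$ be the multiplication by $\bm G(x)$ on vector-valued $L_2$.
    Then $\bm A^{(d)}_{u,\tau}(q)=(B\otimes\Id)^*G(B\otimes\Id)$.
    This matrix has the same nonzero eigenvalues as $H^{1/2}GH^{1/2}$ with $H=BB^*\otimes\Id$.
    With the eigenvalues $\lambda_i$ and orthonormal eigenfunctions $\varphi_i$ of $BB^*$, Theorem~\ref{thm:trace}\,(i) yields
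    \begin{align*}
        \tr\bm A^{(d)}_{u,\tau}(q)^{1/u}
        &\le\tr H^{1/u}G^{1/u}
        =\sum_i\lambda_i^{1/u}\int|\varphi_i|^2\tr\bm G^{1/u}\dd\varrho_T\\
        &=\tr\bm A_{u,\tau}(b)^{1/u}
        \le Z\int b\dd\varrho_S\,.\qedhere
    \end{align*}
\end{proof}

The entropy appears in the limit $u\to0$.
The following lemma is proved in Appendix~\ref{app:limit}.

\begin{lemma}\label{lem:limit}
    In a regular setting let $\tau>\tau_\chi$.
    Then $Z_\chi(u,\tau)$ is finite for small $u$, and
    \begin{align*}
        \limsup_{u\to0}\log Z_\chi(u,\tau)\le\sup_{\tr\bm R\bm W<\infty}\big(F_\chi(\bm R)-\tau\tr\bm R\bm W\big)\,.
    \end{align*}
\end{lemma}

\begin{theorem}\label{thm:rates}
    In a regular setting let $\alpha>0$ and $0<\theta<1$.
    Then $0\le g(\alpha)\le h(\alpha)<\infty$, and the space $V^{(d)}$ satisfies
    \begin{align*}
        \Lambda_\theta=\exp\big(h(\alpha)d+o(d)\big)
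        \quad\text{and}\quad
        M_\theta=\exp\big(g(\alpha)d+o(d)\big)\,.
    \end{align*}
\end{theorem}

\begin{proof}
    \textbf{Step 1: concavity.}
    By \eqref{eq:regular}, $\sum_k\mathrm e^{-\tau w_k}$ is finite for some $\tau$.
    So states with $\tr\bm R\bm W<\infty$ have finite entropy, and $F_g$ is concave on them.
    For a mixture $\bm R=\sum_ip_i\bm R_i$ of two such states, Theorem~\ref{thm:trace}\,(iii) gives
    \begin{align*}
        \sum_ip_i\KL(\mu_{\bm R_i}\|\varrho_S)
        &=\KL(\mu_{\bm R}\|\varrho_S)+\sum_ip_i\KL(\mu_{\bm R_i}\|\mu_{\bm R})\\
        &\le\KL(\mu_{\bm R}\|\varrho_S)+S(\bm R)-\sum_ip_iS(\bm R_i)\,.
    \end{align*}
    Hence $F_h$ is concave as well, and $h,g$ are concave and non-decreasing.
    We have $F_g\le F_h$, as $\varrho_T$ is a probability measure.
    At the state given by $\eta_0$, both functionals equal $\KL(\varrho_T\|\varrho_S)\ge0$.
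    Mixing with this state shows that the suprema may be restricted to $\tr\bm R\bm W<\alpha$.

    \textbf{Step 2: lower bounds.}
    We use typical subspaces as in \cite{Schumacher95}.
    Let $\tr\bm R\bm W<\alpha$ and $F_\chi(\bm R)>-\infty$.
    Put $q=\mathrm d\mu_{\bm R}/\mathrm d\varrho_S$ for $\chi=h$, and $q=\beta$ for $\chi=g$.
    Fix real numbers $a<S(\bm R)$ and $b<\int\log q\dd\mu_{\bm R}$, and set $E=\{q^{\otimes d}>\mathrm e^{bd}\}$.
    Let $\bm\Pi$ be the spectral projection of $\bm R_d=\bm R^{\otimes d}$ for $[0,\mathrm e^{-ad}]$, and let $\bm P$ be the projection onto the coefficients of $V^{(d)}$.
    The law of large numbers gives
    \begin{align*}
        \tr\bm R_d\bm\Pi\to1\,,\qquad\tr\bm R_d\bm P\to1\,,\qquad\mu_{\bm R}^{\otimes d}(E)\to1\,.
    \end{align*}
    By the first two limits, $\|(\Id-\bm P\bm\Pi)\bm R_d^{1/2}\|_F\to0$.
    So $\bm R'=\bm P\bm\Pi\bm R_d\bm\Pi\bm P$ differs from $\bm R_d$ by $o(1)$ in trace norm.
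    Since $0\preceq\mathrm e^{ad}\bm R'\preceq\bm P$, formula \eqref{eq:variational} yields $\dim_\theta(E)\ge\mathrm e^{ad}(1-\theta-o(1))$.

    For $\chi=h$, Markov's inequality gives $\Lambda_\theta\ge\mathrm e^{bd}\dim_\theta(E)$.
    For $\chi=g$, monotonicity in $s$ gives $M_\theta\ge\mathrm e^{bd}\dim_\theta(E)$.
    This proves both lower bounds.

    \textbf{Step 3: upper bounds by $Z_\chi$.}
    Let $\tau>\tau_\chi$ and let $u$ be small.
    Consider $E\subset D^d$ and a function $q\ge s\mathds 1_E$.
    Let $\bm Q$ be the projection onto the $k=k_\theta(E)$ leading eigenvectors of $\bm T_E$ for the space $V^{(d)}$.
    The matrix $\mathrm e^{u\tau\bm W_d/2}\bm Q\,\mathrm e^{u\tau\bm W_d/2}$ has rank $k$ and norm at most $\mathrm e^{u\tau\alpha d}$.
    By H\"older's inequality for Schatten norms,
    \begin{align*}
        \theta s^uk\le\tr\bm Q\bm T_{q^u}\le\mathrm e^{u\tau\alpha d}\,k^{1-u}\big(\tr\bm A^{(d)}_{u,\tau}(q)^{1/u}\big)^u\,.
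    \end{align*}
    Put $G_\chi=\theta^{-1/u}\mathrm e^{\tau\alpha d}Z_\chi(u,\tau)^d$.
    The choice $q=\mathds 1_E/\varrho_S^{\otimes d}(E)$ and Lemma~\ref{lem:tensor} give $\Lambda_\theta\le G_h$.
    For $q=\beta^{\otimes d}$, the matrix $\bm A^{(d)}_{u,\tau}(q)$ is a tensor power.
    So $E_s=\{\beta^{\otimes d}>s\}$ satisfies $\dim_\theta(E_s)\le G_g/s$.

    We also have $\dim_\theta(E_s)\le\Lambda_\theta\varrho_S^{\otimes d}(E_s)\le\mathrm e^{O(d)}\min\{1,s^{-1-u}\}$, since $\int\beta^{1+u}\dd\varrho_S<\infty$ by \eqref{eq:regular} and $\eta_0\equiv1$.
    We use the bound $G_g/s$ for $|\log s|\le cd$ and the second bound elsewhere.
    For a large constant $c$ this gives $M_\theta\le2cd\,G_g+1$.
    Together with Step 2, we see that $h$ and $g$ are finite.

    \textbf{Step 4: the limit.}
    Let $\tau_0$ be a supergradient of the concave function $\chi$ at $\alpha$.
    Then $\tau_0\ge\limsup_{a\to\infty}\chi(a)/a\ge\tau_\chi$.
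    For $\tau>\tau_0$ and every state with $\tr\bm R\bm W<\infty$ we have $F_\chi(\bm R)-\tau\tr\bm R\bm W\le\chi(\alpha)-\tau_0\alpha$.
    By Step 3 and Lemma~\ref{lem:limit}, the upper exponential rate is at most $\chi(\alpha)+(\tau-\tau_0)\alpha$.
    It remains to let $\tau\downarrow\tau_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
    For $\theta$ close to one, the number $\kappa$ in Theorem~\ref{thm:main}\,(ii) is positive.
    So $n\ge2\kappa\Lambda_\theta$ and $\nu\ge\kappa^2\sigma^2M_\theta/n$ are necessary.
    By Theorem~\ref{thm:rates}, this proves (i) and the lower bound in (ii).

    For the upper bound choose $0<\theta<\vartheta<1-1/C$ and $K=\mathrm e^{r'd}$ with $h(\alpha)<r'<r$.
    For large $d$ we have $K\ge\Lambda_{\theta/2}$, and hence $M_\theta(K)\le M_{\theta/2}$ by Lemma~\ref{lem:basic}.
    Since $K/n\to0$, Theorems~\ref{thm:main}\,(i) and \ref{thm:rates} give the assertion.
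\end{proof}

\subsection{Explicit rates}

For $\beta\equiv1$ we have $M_\theta=(1-\theta)m$.
Thus $g(\alpha)$ is the rate of $m=\dim V^{(d)}$, and $h(\alpha)-g(\alpha)$ is the rate of the unavoidable oversampling.

\begin{corollary}[Hermite polynomials]
    Let $\varrho_S=\varrho_T$ be the standard Gaussian measure and let $V^{(d)}$ consist of the polynomials of total degree at most $\alpha d$.
    With $a(t)=1+2\alpha+2\sqrt{(\alpha-t)(1+\alpha+t)}$, the threshold is
    \begin{align*}
        h(\alpha)=\max_{0\le t\le\alpha}\Big[(1+t)\log(1+t)-t\log t+\frac{a(t)-1-\log a(t)}2\Big]\,.
    \end{align*}
\end{corollary}

\begin{proof}
    We use standard facts on Gaussian states, cf.\ \cite[Ch.~12]{Holevo12}.
    We have $\bm W=(X^2+P^2)/4-1/2$, where $X$ is the multiplication by $x$ and $P$ is the momentum with $[X,P]=2\mathrm i$.
    The moments $a=\tr\bm RX^2$ and $b=\tr\bm RP^2$ satisfy $ab=(1+2t)^2$ for some $t\ge0$.
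    There is a centered Gaussian state $\bm G$ with the same two moments and entropy $(1+t)\log(1+t)-t\log t$.
    Its measure $\mu_{\bm G}$ is normal with variance $a$.

    If $t=0$, then $\bm R=\bm G$.
    Otherwise $\log\bm G$ is a linear combination of $\Id$, $X^2$, and $P^2$, and Theorem~\ref{thm:trace}\,(iii) gives
    \begin{align*}
        \KL(\mu_{\bm R}\|\varrho_S)-\KL(\mu_{\bm G}\|\varrho_S)=\KL(\mu_{\bm R}\|\mu_{\bm G})\le S(\bm G)-S(\bm R)\,.
    \end{align*}
    So $F_h(\bm R)\le F_h(\bm G)$, and it suffices to maximize over these Gaussian states.
    For fixed $t$, the constraint $a+b\le2+4\alpha$ confines $a$ to an interval $[a_-,a(t)]$ with $a_-a(t)\ge1$.
    The convex function $\KL(\mu_{\bm G}\|\varrho_S)=(a-1-\log a)/2$ is at least as large at $a\ge1$ as at $1/a$.
    It is therefore maximal at $a(t)$.
\end{proof}

Evaluating the maximum gives $h(1)\approx2.272$.
For total degree $d$ we have $m=\binom{2d}d\approx4^d$, and the threshold is about $9.7^d\approx m^{1.64}$.

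The $H^1$ and $H^2$ bases of \cite{Bartel22} allow logarithmic oversampling with uniform points for fixed $d$.
No algorithm achieves this uniformly in $d$.

\begin{corollary}[Mixed smoothness]
    For $s\in\{1,2\}$, let $\eta_k$ and $\sigma_k$ be the $L_2$-normalized singular functions and the singular values of $H^s(0,1)\hookrightarrow L_2$ from \cite[Sec.~4.1]{Bartel22}.
    Let $w_k=-\log\sigma_k^2$ and $\beta\equiv1$.
    Then $h(\alpha)>g(\alpha)$ for every $\alpha>0$.
\end{corollary}

\begin{proof}
    Since $w_k=2s\log k+O(1)$, the sum $z(\tau)=\sum_k\mathrm e^{-\tau w_k}$ diverges as $\tau\downarrow1/(2s)$.
    Thus $\bm R=\mathrm e^{-\tau\bm W}/z(\tau)$ satisfies $\tr\bm R\bm W=\alpha$ for some $\tau>1/(2s)$.
    By the Gibbs variational principle, $g(\alpha)=S(\bm R)$.
    The density $N_\tau/z(\tau)$ of $\mu_{\bm R}$ is continuous.
    It exceeds one at $x=0$, because $|\eta_k(0)|^2\ge2$ for $k\ge1$.
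    Hence $\KL(\mu_{\bm R}\|\varrho_S)>0$.
\end{proof}

\begin{remark}
    In case (c) with finite $I$ and $\bm W=0$, the space $V^{(d)}$ is a full tensor power.
    The Gibbs variational principle gives $\mathrm e^g=\tr\exp(\bm T_{\log\beta})$, and Jensen's operator inequality gives
    \begin{align*}
        \tr(\bm T_{1/\beta})^{-1}\le\tr\exp(\bm T_{\log\beta})\le\tr\bm T_\beta\,.
    \end{align*}
    The $d$-th powers of the outer terms, times $\sigma^2/n$, are the classical asymptotic noise terms of plain and weighted least squares.
    Plain least squares pays a harmonic mean of $\beta$, but in general it has no approximation factor independent of $d$.
    Weighted least squares pays the arithmetic mean.
    For any fixed factor $C>1$, the optimal price is the geometric mean.
\end{remark}

\appendix
\section{Calculations for the limit $u\to0$}\label{app:limit}

\begin{proof}[Proof of Lemma~\ref{lem:limit}]
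    \textbf{Step 1: a priori bounds.}
    Fix $\tau'\in(\tau_\chi,\tau)$ and $u_0$ such that \eqref{eq:regular} holds for $(u_0,\tau')$.
    Let $q\in\mathcal Q_\chi$ and $u\le u_0$.
    Theorem~\ref{thm:trace}\,(ii) and (i) with $r=u/u_0$ give
    \begin{align*}
        \tr\bm A_{u,\tau'}(1+q)^{1/u}
        \le\tr\bm A_{u_0,\tau'}(1+q)^{1/u_0}
        \le\Big(\int(1+q)^{u_0}N_{u_0\tau'}\dd\varrho_T\Big)^{1/u_0}
        \le\mathrm e^{c_0}\,,
    \end{align*}
    where $c_0$ is independent of $u$, $q$, and the section.
    Let $\lambda_0\ge\lambda_1\ge\dots$ be the eigenvalues of $\bm A_{u,\tau}(q)$, padded with zeros.
    Cauchy's interlacing theorem for the submatrix with indices at least $k$ yields
    \begin{align}\label{eq:tail}
        \sum_{j\ge k}\lambda_j^{1/u}\le\mathrm e^{c_0-(\tau-\tau')w_k}\,.
    \end{align}
    In particular, $Z_\chi(u,\tau)$ is finite.

    Put $\phi=(q^u-1)/u$.
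    The bound on the largest eigenvalue of $\bm A_{u,\tau'}(1+q)$ gives, for finitely supported $\bm c$,
    \begin{align}\label{eq:form}
        \int\phi_+|J\bm c|^2\dd\varrho_T\le\sum_l\frac{\mathrm e^{u(c_0+\tau'w_l)}-1}u\,|\bm c_l|^2\,.
    \end{align}
    We have $\log q\le\phi$.
    Letting $u\to0$ and using Fatou's lemma, we see that $(\log q)_+$ is $\mu_{\bm R}$-integrable whenever $\tr\bm R\bm W<\infty$.

    \textbf{Step 2: a single eigenvalue.}
    Let $u\le u_0/2$, and let $\bm z$ be a unit eigenvector of $\bm A_{u,\tau}(q)$ with eigenvalue $\lambda$.
    Put $\bm c=\mathrm e^{-u\tau\bm W/2}\bm z$ and $\omega_l=(\mathrm e^{u\tau w_l}-1)/u\ge\tau w_l$.
    Then
    \begin{align}\label{eq:eigen}
        \frac{\lambda-1}u=\int\phi|J\bm c|^2\dd\varrho_T-\sum_l\omega_l|\bm c_l|^2\,.
    \end{align}
    Fix $\zeta\in(0,1)$ with $\zeta^2\tau>\tau'$.
    Let $L$ be so large that $c_0+\tau'w_l\le\zeta^2\tau w_l$ for all $l\ge L$ in $I$.
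    We split $\bm c=\bm c'+\bm c''$ into the entries with $l<L$ and $l\ge L$, so that
    \begin{align*}
        |J\bm c|^2\le(1-\zeta)^{-1}|J\bm c'|^2+\zeta^{-1}|J\bm c''|^2\,.
    \end{align*}
    By \eqref{eq:form} and the convexity of the exponential, $\int\phi_+|J\bm c''|^2\dd\varrho_T\le\zeta^2\sum_{l\ge L}\omega_l|\bm c_l|^2$.

    Since $\phi$ increases with $u$, we have $(\phi-B)_+\le\phi_+^2/B\le4q^{u_0}/(u_0^2B)$ for $B>0$.
    Together with $|J\bm c'|^2\le\sum_{l<L}|\eta_l|^2$ and \eqref{eq:regular}, this gives
    \begin{align*}
        (1-\zeta)^{-1}\int(\phi-B)_+|J\bm c'|^2\dd\varrho_T\le C_L/B\,,
    \end{align*}
    with $C_L$ independent of $u$, $q$, $\bm c$, and $B$.
    Let $[\phi]_B$ be the truncation of $\phi$ to $[-B,B]$.
    Inserting $\phi\le[\phi]_B+(\phi-B)_+$ into \eqref{eq:eigen}, we arrive at
    \begin{align}\label{eq:key}
        \frac{\lambda-1}u\le\int[\phi]_B|J\bm c|^2\dd\varrho_T+\frac{C_L}B-\tau\sum_{l<L}w_l|\bm c_l|^2-(1-\zeta)\sum_{l\ge L}\omega_l|\bm c_l|^2\,.
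    \end{align}

    \textbf{Step 3: compactness.}
    Take a sequence of parameters $u\to0$, densities $q$, and sections along which $\tr\bm A_{u,\tau}(q)^{1/u}$ tends to $\limsup_{u\to0}Z_\chi(u,\tau)$.
    Passing to a subsequence, we have $\lambda_j^{1/u}\to a_j$ for every $j$.
    By \eqref{eq:tail}, the limit of the traces is $\sum_ja_j$.
    So it suffices to bound $\log\sum_{j<k}a_j$ whenever $a_0,\dots,a_{k-1}>0$.

    For $j<k$ we have $(\lambda_j-1)/u\to\log a_j$.
    We choose orthonormal eigenvectors $\bm z$ for these $k$ eigenvalues.
    By \eqref{eq:key} with $B=1$ and fixed $L$, the sums $\sum_l\omega_l|\bm c_l|^2$ stay bounded.
    Since $\omega_l\ge\tau w_l$, the vectors $\bm c$ are relatively compact in $\ell_2(I)$.
    Further, $\|\bm z-\bm c\|_2^2\le u\sum_l\omega_l|\bm c_l|^2\to0$.
    Along a subsequence we obtain orthonormal limits $\bm c^0,\dots,\bm c^{k-1}$.
    With $p_j=a_j/\sum_{i<k}a_i$, the state $\bm R=\sum_{j<k}p_j\bm c^j(\bm c^j)^*$ satisfies $\tr\bm R\bm W<\infty$ and $S(\bm R)=-\sum_jp_j\log p_j$.

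    For fixed $B$, the difference $[\phi]_B-[\log q]_B$ tends to zero uniformly.
    Averaging \eqref{eq:key} with the weights $p_j$ and passing to the limit gives
    \begin{align*}
        \log\sum_{j<k}a_j
        &=S(\bm R)+\sum_{j<k}p_j\log a_j\\
        &\le S(\bm R)+\sup_{q\in\mathcal Q_\chi}\int[\log q]_B\dd\mu_{\bm R}+\frac{C_L}B-\tau\sum_{l<L}w_l\bm R_{ll}\,.
    \end{align*}
    For $\chi=h$ the supremum is at most $\KL(\mu_{\bm R}\|\varrho_S)+\mathrm e^{-B}$, since $\int\exp([\log q]_B)\dd\varrho_S\le1+\mathrm e^{-B}$.
    For $\chi=g$ it tends to $\int\log\beta\dd\mu_{\bm R}$ as $B\to\infty$, by the integrability shown in Step 1.
    Letting $B\to\infty$ and then $L\to\infty$ yields $\log\sum_{j<k}a_j\le F_\chi(\bm R)-\tau\tr\bm R\bm W$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adcock24} B.~Adcock. Optimal sampling for least-squares approximation. arXiv:2409.02342.

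\bibitem{Araki90} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 1990.

\bibitem{AKMMVZ19} H.~Avron, M.~Kapralov, C.~Musco, C.~Musco, A.~Velingker, and A.~Zandieh. A universal sampling method for reconstructing signals with simple Fourier transforms. arXiv:1812.08723.

\bibitem{Bartel22} F.~Bartel. Error guarantees for least squares approximation with noisy samples in domain adaptation. arXiv:2204.04436.

\bibitem{Bhatia07} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton University Press, 2007.

\bibitem{CD18} S.~Chatterjee and P.~Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28, 2018.

\bibitem{CCMNT15} A.~Chkifa, A.~Cohen, G.~Migliorati, F.~Nobile, and R.~Tempone. Discrete least squares polynomial approximation with random evaluations -- application to parametric and stochastic elliptic PDEs. \emph{ESAIM Math. Model. Numer. Anal.} 49, 2015.

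\bibitem{CDL13} A.~Cohen, M.~A. Davenport, and D.~Leviatan. On the stability and accuracy of least squares approximations. \emph{Found. Comput. Math.} 13, 2013.

\bibitem{CM17} A.~Cohen and G.~Migliorati. Optimal weighted least-squares methods. \emph{SMAI J. Comput. Math.} 3, 2017.

\bibitem{FL12} R.~L. Frank and E.~H. Lieb. Entropy and the uncertainty principle. \emph{Ann. Henri Poincar\'e} 13, 2012.

\bibitem{HD15} J.~Hampton and A.~Doostan. Coherence motivated sampling and convergence analysis of least squares polynomial chaos regression. \emph{Comput. Methods Appl. Mech. Engrg.} 290, 2015.

\bibitem{Holevo12} A.~S. Holevo. \emph{Quantum Systems, Channels, Information}. De Gruyter, 2012.

\bibitem{King03} C.~King. Maximal $p$-norms of entanglement breaking channels. \emph{Quantum Inf. Comput.} 3, 2003.

\bibitem{Krieg19} D.~Krieg. Optimal Monte Carlo methods for $L^2$-approximation. \emph{Constr. Approx.} 49, 2019.

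\bibitem{KU26} D.~Krieg and M.~Ullrich. Approximation of functions: optimal sampling and complexity. arXiv:2602.02066.

\bibitem{Landau67} H.~J. Landau. Necessary density conditions for sampling and interpolation of certain entire functions. \emph{Acta Math.} 117, 1967.

\bibitem{LHL21} Q.~Lei, W.~Hu, and J.~D. Lee. Near-optimal linear regression under distribution shift. arXiv:2106.12108.

\bibitem{Lindblad75} G.~Lindblad. Completely positive maps and entropy inequalities. \emph{Comm. Math. Phys.} 40, 1975.

\bibitem{MPW23} C.~Ma, R.~Pathak, and M.~J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. \emph{Ann. Statist.} 51, 2023.

\bibitem{MoPW20} W.~Mou, A.~Pananjady, and M.~J. Wainwright. Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.

\bibitem{Mourtada22} J.~Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50, 2022.

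\bibitem{PWX24} R.~Pathak, M.~J. Wainwright, and L.~Xiao. Noisy recovery from random linear observations: sharp minimax rates under elliptical constraints. \emph{Ann. Statist.} 52, 2024.

\bibitem{PS19} Y.~Polyanskiy and A.~Samorodnitsky. Improved log-Sobolev inequalities, hypercontractivity and uncertainty principle on the hypercube. \emph{J. Funct. Anal.} 277, 2019.

\bibitem{Schumacher95} B.~Schumacher. Quantum coding. \emph{Phys. Rev. A} 51, 1995.

\bibitem{Shimodaira00} H.~Shimodaira. Improving predictive inference under covariate shift by weighting the log-likelihood function. \emph{J. Statist. Plann. Inference} 90, 2000.

\bibitem{Sion58} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.} 8, 1958.

\bibitem{WW07} G.~W. Wasilkowski and H.~Wo\'zniakowski. The power of standard information for multivariate approximation in the randomized setting. \emph{Math. Comp.} 76, 2007.

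\bibitem{Weinberger26} T.~Weinberger. Subspace uncertainty and sharp sampling thresholds on the Boolean cube. arXiv:2610.12358.

\end{thebibliography}

\end{document}
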